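\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\bA{{\bm A}}\def\bC{{\bm C}}\def\bG{{\bm G}}\def\bI{{\bm I}}
\def\bJ{{\bm J}}\def\bM{{\bm M}}\def\bP{{\bm P}}\def\bS{{\bm S}}
\def\bU{{\bm U}}\def\bV{{\bm V}}\def\bW{{\bm W}}\def\bX{{\bm X}}
\def\bY{{\bm Y}}\def\bZ{{\bm Z}}\def\be{{\bm e}}\def\bu{{\bm u}}
\def\bv{{\bm v}}\def\bz{{\bm z}}
\def\bPhi{{\bm\Phi}}\def\bLam{{\bm\Lambda}}\def\bPi{{\bm\Pi}}\def\bOm{{\bm\Omega}}
\def\hS{{\hat\bS}}\def\hC{{\hat\bC}}\def\tC{{\tilde\bC}}
\def\CLW{\hC_{\rm LW}}\def\CRB{\hC_{\rm RB}}\def\CL{\hC^\star_L}
\def\rLW{\hat\rho_{\rm LW}}\def\rRB{\hat\rho_{\rm RB}}
\def\D{{\cal D}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}\DeclareMathOperator{\cov}{cov}
\newcommand{\F}[1]{\|#1\|_{\rm F}}
\newcommand{\av}[1]{\langle #1\rangle}

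\begin{document}
\title{Minimax Limits for Shrinkage of Spectral Precision Matrices in the Singular Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $K$ tapers and $p>K$ channels the multitaper spectral matrix estimator is singular. Its Ledoit-Wolf (LW) and Rao-Blackwell (RB) shrinkage versions can be inverted, or the precision matrix can be estimated directly by averaging over random compressions to dimension $L$. We determine how far these estimators can be improved in the worst case, under the usual complex Gaussian model and relative squared Frobenius loss. No estimator has maximum risk below one. For nonrandom $L$, the random matrix estimator attains this bound precisely when $(1-L/K)(1-L^2/(pK))\geq1/2$, with at most one exceptional $L$ for each $p>K$. For suitable $L$ it also attains a sharp asymptotic lower bound over classes of approximate factor models with $o(K)$ factors, provided $K/p$ stays away from one. By contrast, as $K\to\infty$ with $K/p\to0$, the inverse LW and RB estimators have maximum risk asymptotic to $(4K/27)^2$, and no estimator which is everywhere at least as good as one of them can reduce even the constant.
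\end{abstract}

\begin{IEEEkeywords}
Lower bounds, minimax estimation, precision matrix, random matrix theory, shrinkage, spectral matrix.
\end{IEEEkeywords}

\section{Introduction}
Multitaper analysis of a stationary $p$-vector-valued time series supplies, at each frequency, $K$ approximately independent complex Gaussian vectors whose covariance is the spectral matrix $\bS$. Resolution requirements often force $K<p$. The usual estimator $\hS$ then has no inverse, and the precision matrix $\bC=\bS^{-1}$ must be estimated in some other way. Walden and Schneider-Luftman \cite{WSL} compared three candidates: the inverse $\CLW$ of the Ledoit-Wolf (LW) estimator \cite{LW04}, the inverse $\CRB$ of its Rao-Blackwell (RB) version, first derived for real data in \cite{Chen10}, and a rescaled form $\CL$ of the random matrix estimator of \cite{MTS}. In their simulations $\CRB$ improved on $\CLW$ by up to 15\%, and $\CL$ by up to 50\%. Here we ask what can be guaranteed for every $\bS$, by these estimators or by any others. We begin with the relevant literature.

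For $K>p$, finite-sample theory for precision matrices goes back to \cite{EM76,Haff79}. It rests on integration by parts in the Wishart density, the Stein-Haff identity. Kubokawa and Srivastava \cite{KS08} carried this method to $K<p$ and obtained dominance results with multiples of the Moore-Penrose inverse as benchmarks. A population matrix of rank smaller than the sample size was treated in \cite{CW16}. When $\bS$ has full rank and $K<p$, however, the identity only evaluates the part of the Frobenius risk belonging to the range of $\hS$. All three estimators above have their largest eigenvalue on the null space.

Ridge-type and nonlinear shrinkage estimators of $\bC$ have been optimized as $p/K$ tends to a constant \cite{Wang15,BDP26}. In the same regime the randomly compressed inverse is equivalent to a ridge inverse \cite{LeJeune24}. These results are asymptotic and assume that the nonzero eigenvalues are bounded away from zero and infinity. This excludes a strong source common to all channels, and also a nearly redundant channel, and we shall see that these two cases decide the worst-case behaviour. We know of no earlier minimaxity result for $\CL$, nor of a lower bound applying to all estimators that improve on $\CLW$.

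Section~\ref{sec:back} sets out the model and the estimators. Our contributions are then the following.
\begin{enumerate}
\item Section~\ref{sec:lower} gives lower bounds for arbitrary estimators. The minimax relative risk over all $\bS$ is one. Over classes of approximate factor models indexed by $\theta\in(0,1)$ it is asymptotically at least $1-\theta$, if there are $o(p)$ factors and $K/p$ stays away from one.
\item Section~\ref{sec:RM} shows that $\CL$ attains these bounds. For every $p>K$ we decide, for all but at most one nonrandom $L$, whether $\CL$ is exactly minimax. For $p\geq K^2$ the condition is just $L<K/2$. With $o(K)$ factors and suitable $L$, the value $1-\theta$ is attained for all $\theta$ simultaneously. The key step is an inequality which transfers the null-space part of the risk to the range of $\hS$, and which is an equality for white noise.
\item Section~\ref{sec:LW} gives, for $3\leq K\leq p-3$, a lower bound on the maximum risk of every estimator that dominates $\CLW$ or $\CRB$. As $K\to\infty$ with $K/p\to0$ the bound is asymptotic to $(4K/27)^2$, and it is attained by $\CLW$ and $\CRB$ themselves. We also show that $\CRB$ does not dominate $\CLW$ when $p\geq5$.
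\end{enumerate}

\section{Spectral Precision Matrix Estimation}\label{sec:back}
We work at a single frequency and adopt the model of \cite{WSL}. The tapered Fourier transforms $\bJ_0,\ldots,\bJ_{K-1}$ are independent ${\cal N}^C_p\{{\bf0},\bS\}$ vectors, with $\bS$ positive definite. Throughout, $2\leq K<p$. Put
$$
\bJ=[\bJ_0,\ldots,\bJ_{K-1}],\qquad \bW=\bJ\bJ^H,\qquad \bG=\bJ^H\bJ,\qquad \hS=\bW/K,
$$
and let $s_1\geq\cdots\geq s_p$ be the eigenvalues of $\bS$. An estimator is any measurable $p\times p$ matrix function $\hC$ of $\bJ$. Its relative risk is
$$
R(\hC,\bS)=E_\bS\{\F{\hC-\bC}^2\}/\F{\bC}^2 .
$$
We say that $\hC$ dominates $\hC'$ if $R(\hC,\bS)\leq R(\hC',\bS)$ for all $\bS$. The normalization affects neither dominance nor the percentage relative improvement in average loss (PRIAL) reported in \cite{WSL}.

With $\hat\delta^2=\tr\{\hS^2\}-\tr^2\{\hS\}/p$, the LW and RB shrinkage parameters are \cite{WSL}
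\begin{equation}\label{eq:rho}
\rLW=\frac{\sum_k\|\bJ_k\|^4-K\tr\{\hS^2\}}{K^2\hat\delta^2},\qquad
\rRB=\frac{\tr^2\{\hS\}-\tr\{\hS^2\}/K}{(K+1)\hat\delta^2}.
\end{equation}
The second is the average of the first over $\bJ\to\bJ\bV$, with $\bV$ Haar unitary, so that $\rRB=E\{\rLW|\hS\}$. The estimators $\CLW$ and $\CRB$ are the inverses of $(1-\rho)\hS+\rho(\tr\{\hS\}/p)\bI_p$, where $\rho=\min\{\rLW,1\}$ and $\rho=\min\{\rRB,1\}$ respectively.

For $1\leq L<K$ let $\bPhi$ be a Haar distributed matrix with $L$ orthonormal rows. Define
$$
\bM_L(\hS)=E_\bPhi\{\bPhi^H[\bPhi\hS\bPhi^H]^{-1}\bPhi\},\qquad
\CL=\frac pL\,\bM_L(\hS)=\frac{pK}{L}\,\bM_L(\bW).
$$
We always take $L$ to be nonrandom.

Write $\bY\sim{\cal W}_m(\nu)$ for an $m\times m$ complex Wishart matrix with $\nu\geq m$ degrees of freedom and identity scale. We use the following standard facts, see e.g., \cite{MK00}. For a unit vector $\bu$, $1/(\bu^H\bY^{-1}\bu)$ is gamma distributed with shape $\nu-m+1$. Also, for $\nu-m\geq1$ and $\nu-m\geq2$ respectively,
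\begin{equation}\label{eq:wish}
E\{\bY^{-1}\}=\frac{\bI_m}{\nu-m},\qquad
\var\{\tr\{\bY^{-1}\}\}=\frac{m\nu}{(\nu-m)^2[(\nu-m)^2-1]}.
\end{equation}
Conditioning on $\bPhi$ therefore gives
\begin{equation}\label{eq:mean}
E_\bS\{\CL\}=\frac{K}{K-L}\,\frac pL\,\bM_L(\bS).
\end{equation}

\section{Minimax Lower Bounds}\label{sec:lower}
\subsection{Equivariant Estimators}
Call $\tC$ equivariant if $\tC(\bU\bJ)=\bU\tC(\bJ)\bU^H$ for every unitary $\bU$. Our three estimators have this property. Let $\bP$ be the projector onto the column space of $\bJ$. The following reduction is classical.

\begin{lemma}\label{lem:equiv}
If $R(\hC,\bI_p)<\infty$, there is an equivariant $\tC$ with $R(\tC,\bS)\leq\int R(\hC,\bU\bS\bU^H)\,{\rm d}\bU$ for all $\bS$, where ${\rm d}\bU$ is Haar measure. Any equivariant estimator satisfies $\tC=\bP\tC\bP+\tilde\varphi(\bI_p-\bP)$ for a scalar $\tilde\varphi$, and both $\tilde\varphi$ and $\F{\tC}$ depend only on $\bG$.
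\end{lemma}
\begin{proof}
Take $\tC(\bJ)=\int\bU^H\hC(\bU\bJ)\bU\,{\rm d}\bU$, set to zero on the invariant null set where the integral is not absolutely convergent, and apply Jensen's inequality. An equivariant $\tC(\bJ)$ commutes with every $\bU$ that fixes $\bJ$, which gives the stated form. Finally, $\bG$ determines $\bJ$ up to a unitary factor on the left.
\end{proof}

\subsection{Unrestricted Spectral Matrices}
Our first bound is elementary and serves as the benchmark.

\begin{theorem}\label{th:one}
For $K<p$ we have $\inf_{\hC}\sup_\bS R(\hC,\bS)=1$.
\end{theorem}
\begin{proof}
The zero matrix has risk one. For the lower bound it is enough to consider an equivariant $\tC$. Under $\bS=\diag\{\bI_K,\epsilon\bI_{p-K}\}$ we have $\bG=\bG_1+\epsilon\bG_2$, where $\bG_1\sim{\cal W}_K(K)$ has a density and is independent of $\bG_2$. Translation is continuous in $L^1$, so the law of $\bG$ converges in total variation as $\epsilon\to0$. Hence $\epsilon\F{\tC}\to0$ in probability. Since $\F{\bC}\geq1/\epsilon$, the relative loss tends to one in probability, and Fatou's lemma applies.
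\end{proof}

So an estimator is minimax exactly when its mean square error never exceeds $\F{\bC}^2$. This is a modest requirement, but Section~\ref{sec:LW} shows that it can fail badly.

\subsection{A Hidden Small Eigenvalue}
Our other lower bounds use the matrices
$$
\bS_\epsilon=\diag\{s,1,\ldots,1,\epsilon\},\qquad s\geq1,\quad0\leq\epsilon\leq1 .
$$
Write $E_\epsilon$ for expectation under $\bS_\epsilon$, and $\bC_\epsilon=\bS_\epsilon^{-1}$ for $\epsilon>0$. Let $\bJ=\bS_\epsilon^{1/2}\bZ$ with $\bZ$ standard complex Gaussian. Let $\bz^H$ be the last row of $\bZ$ and $\bY\sim{\cal W}_K(p-1)$ the Gram matrix of its other rows. Then $\bG\succeq\bY$, so the last coordinate vector $\be$ satisfies
\begin{equation}\label{eq:w}
\be^H\bP\be=\epsilon\,\bz^H\bG^{-1}\bz\leq\epsilon y,\qquad y=\bz^H\bY^{-1}\bz .
\end{equation}
For small $\epsilon$, the direction of greatest precision thus lies almost in the null space of $\hS$.

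\begin{lemma}\label{lem:hidden}
Let $p\geq K+3$, and put
$$
\kappa^2=\frac{p-2}{p-K-2},\qquad b^2=\frac{K(K+1)}{(p-K-1)(p-K-2)} .
$$
For every equivariant $\tC$ and $0<\epsilon\leq1$,
$$
E_\epsilon\{\F{\tC-\bC_\epsilon}^2\}\geq\F{\bC_\epsilon}^2-(\sqrt p+b)^2-\frac{2\kappa}{\epsilon}\left[1+\sqrt{\frac{p\,R(\tC,\bS_1)}{p-K}}\right].
$$
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:equiv} and (\ref{eq:w}), $|\be^H\tC\be|\leq|\tilde\varphi|+\epsilon y\F{\tC}$. Also $\F{\bC_\epsilon-\be\be^H/\epsilon}\leq\sqrt p$. Therefore
$$
\F{\tC-\bC_\epsilon}^2-\F{\bC_\epsilon}^2\geq\F{\tC}^2-2(\sqrt p+y)\F{\tC}-2|\tilde\varphi|/\epsilon\geq-(\sqrt p+y)^2-2|\tilde\varphi|/\epsilon .
$$
The variable $y$ is a ratio of independent gamma variables with shapes $K$ and $p-K$. So $E\{y^2\}=b^2$ and $E\{(\sqrt p+y)^2\}\leq(\sqrt p+b)^2$.

To bound $E_\epsilon\{|\tilde\varphi|\}$ we use the second moment method for spiked Wishart models, as in \cite{PWBM18}. Let $\bu,\bv$ be independent and uniform on the unit sphere of the last $p-1$ coordinates. Let $\ell_\bu$ be the likelihood ratio of $\bS_1-(1-\epsilon)\bu\bu^H$ to $\bS_1$. A Gaussian integral gives
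$$
E_1\{\ell_\bu\ell_\bv\}=[1-(1-\epsilon)^2|\bu^H\bv|^2]^{-K}\leq[1-|\bu^H\bv|^2]^{-K}.
$$
As $|\bu^H\bv|^2$ is ${\rm beta}(1,p-2)$, the right side has mean $\kappa^2$. The law of $\bG$ is the same for each $\bu$, so by the Cauchy-Schwarz inequality
$$
E_\epsilon\{|\tilde\varphi|\}=E_1\{|\tilde\varphi|E_\bu\{\ell_\bu\}\}\leq\kappa\,[E_1\{|\tilde\varphi|^2\}]^{1/2}.
$$
Lastly, $\bC_1\preceq\bI_p$, and compressing $\tC-\bC_1$ to the null space of $\hS$ gives $|\tilde\varphi|\leq1+\F{\tC-\bC_1}/\sqrt{p-K}$. Minkowski's inequality and $\F{\bC_1}^2\leq p$ complete the proof.
\end{proof}

\subsection{Approximate Factor Models}
Let $\bar s_r$ be the mean of $s_{r+1},\ldots,s_p$. Define
$$
\theta_r(\bS)=\frac{p-r}{\bar s_r^{\,2}\,\F{\bC}^2}\in(0,1],\qquad{\cal F}(r,\theta)=\{\bS:\theta_r(\bS)\geq\theta\}.
$$
This class allows $r$ factors of unlimited strength, while $\theta$ measures the flatness of the remaining eigenvalues. A matrix of rank $r$ plus white noise has $\theta_r\geq1-r/p$.

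\begin{theorem}\label{th:class}
Fix $\theta\in(0,1)$. If $p\to\infty$ with $r/p\to0$ and $\limsup K/p<1$, then
$$
\liminf\ \inf_{\hC}\ \sup_{\bS\in{\cal F}(r,\theta)}R(\hC,\bS)\geq1-\theta .
$$
\end{theorem}
\begin{proof}
The class is unitarily invariant and contains $\bI_p$ for large $p$. So we need only consider equivariant $\tC$ with $R(\tC,\bI_p)\leq1$. Take $s=1$ and choose $\epsilon$ so that $\F{\bC_\epsilon}^2=p-1+\epsilon^{-2}=(p-r)/\theta$. For large $p$ we have $\epsilon<1$ and $\bar s_r\leq1$, whence $\bS_\epsilon\in{\cal F}(r,\theta)$. Now $\kappa$, $b$ and $p/(p-K)$ are bounded and $1/\epsilon=O(\sqrt p)$. Lemma~\ref{lem:hidden} gives $R(\tC,\bS_\epsilon)\geq1-\theta[p+O(\sqrt p)]/(p-r)$.
\end{proof}

\section{Minimaxity of the Random Matrix Estimator}\label{sec:RM}
\subsection{Oracle Multiplier}
The constant $a$ that minimizes $R(a\CL,\bS)$ is $a(\bS)=E_\bS\{\tr\{\CL\bC\}\}/E_\bS\{\F{\CL}^2\}$. Expanding the loss,
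\begin{equation}\label{eq:risk}
R(\CL,\bS)=1-\left[2-\frac1{a(\bS)}\right]\frac{E_\bS\{\tr\{\CL\bC\}\}}{\F{\bC}^2}.
\end{equation}
Thus $\CL$ is minimax if and only if $\inf_\bS a(\bS)\geq1/2$. The next result locates this infimum and shows that white noise comes within $2/p$ of it. Define
$$
a_\pm=\left(1-\frac LK\right)\left(1-\frac{L^2}{pK}\pm\frac1p\right).
$$

\begin{theorem}\label{th:mult}
Let $K<p$ and $1\leq L<K/2$. Then $a(\bS)\geq a_-$ for every positive definite $\bS$, and $a(\bI_p)\leq a_+$.
\end{theorem}
\begin{proof}
We construct a matrix supported on the range of $\hS$ whose expected inner product with $\bC$ is at most that of $\CL$, with equality at $\bS=\bI_p$. It is chosen so that the Stein-Haff identity turns this inner product into nearly a constant multiple of $E_\bS\{\F{\CL}^2\}$. The details are in Appendices~\ref{app:results} and~\ref{app:mult}.
\end{proof}

\subsection{Choice of $L$}
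\begin{theorem}\label{th:minimax}
Let $1\leq L<K<p$.
\begin{enumerate}
\item If $a_-\geq1/2$, then $\CL$ is minimax.
\item If $a_+<1/2$ or $L\geq K/2$, then $R(\CL,\bI_p)>1$, so $\CL$ is not minimax.
\item For given $p$ and $K$, at most one $L$ falls under neither case. If $p\geq K^2$, then $\CL$ is minimax if and only if $L<K/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $L<K/2$ the first two parts follow from (\ref{eq:risk}) and Theorem~\ref{th:mult}. If $L\geq K/2$ then $a_-<1/2$, and under $\bS=\bI_p$ the mean of $\CL$ is $K\bI_p/(K-L)$ by (\ref{eq:mean}). As $\CL$ is not constant,
\begin{equation}\label{eq:bias}
R(\CL,\bI_p)>L^2/(K-L)^2\geq1 .
\end{equation}

For the third part consider the increasing function $u(L)=pK/[2(K-L)]+L^2/K$. An undecided $L$ satisfies $p-1<u(L)\leq p+1$. If $3L+1<K$, then $p\geq6$ and $u(L)\leq3p/4+(p-3)/9\leq p-1$. So an undecided $L$ has $3L+1\geq K$. It also has $pK/[2(K-L)]>K-L^2/K$, and hence
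$$
u(L+1)-u(L)>\frac{K-L^2/K}{K-L}+\frac{2L+1}{K}=1+\frac{3L+1}K\geq2 .
$$
No larger value can then be undecided. Finally, if $L\leq(K-1)/2$, then $a_-\geq1/2$ as soon as $p\geq(K+1)(1+L^2/K)$. This last quantity is at most $(K+1)^3/(4K)\leq K^2$.
\end{proof}

\begin{remark}
Apart from at most one $L$, the criterion is therefore $(1-L/K)(1-L^2/(pK))\geq1/2$. For large $K$ the critical ratio $L/K$ rises from about $0.403$, when $p/K$ is near one, to $1/2$ when $p/K$ is large.
\end{remark}

\subsection{Risk for Approximate Factor Models}
Unlike the zero matrix, $\CL$ also attains the bound of Theorem~\ref{th:class}.

\begin{theorem}\label{th:adapt}
If $a_-\geq1/2$ and $0\leq r<L$, then for every $\bS$
\begin{equation}\label{eq:adapt}
R(\CL,\bS)\leq1-(2-1/a_-)(1-r/L)\,\theta_r(\bS).
\end{equation}
Let $K\to\infty$ with $L/K\to0$, $r/L\to0$ and $\limsup K/p<1$. Then, for each $\theta\in(0,1)$, the maximum risk of $\CL$ over ${\cal F}(r,\theta)$ and the minimax risk over this class both tend to $1-\theta$.
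\end{theorem}
\begin{proof}
Apply Appendix~\ref{app:results} with $\diag\{s_1,\ldots,s_p\}$ in place of $\bLam$. The matrix $\bM_L(\bS)$ has the eigenvectors of $\bS$. Its eigenvalues $m_i$ are ordered oppositely to the $s_i$ by (\ref{eq:dd}), and they satisfy $s_im_i\leq1$ and $\sum_is_im_i=L$. Chebyshev's sum inequality, used twice, and the inequality of arithmetic and harmonic means give
$$
L-r\leq\sum_{i>r}s_im_i\leq\bar s_r\sum_{i>r}m_i\leq\bar s_r^{\,2}\sum_{i>r}m_i/s_i .
$$
By (\ref{eq:mean}), $E_\bS\{\tr\{\CL\bC\}\}\geq p(1-r/L)/\bar s_r^{\,2}$, and (\ref{eq:risk}) yields (\ref{eq:adapt}). In the stated limit $a_-\to1$, and Theorem~\ref{th:class} supplies the matching lower bound.
\end{proof}

In particular, in this limit the risk of $\CL$ tends to zero uniformly over all matrices of rank $r$ plus white noise.

\subsection{Example}
The EEG study of \cite{WSL} has $p=10$ and $K=8$, for which its cross-validation scheme allows $L\leq6$. Theorem~\ref{th:minimax} shows that $L=1,2$ are minimax and that $L\geq4$ are not. For $L=6$ the risk at white noise exceeds $9$, by (\ref{eq:bias}). The remaining value $L=3$ is settled by the sharper inequality (\ref{eq:sharper}). There $c_-<3.03$ and $q-nx=41/8$, which gives $a(\bS)>0.51$. So the minimax choices are exactly $L=1,2,3$.

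\section{Limits to Improving the Ledoit-Wolf and Rao-Blackwell Estimators}\label{sec:LW}
For $\CLW$ and $\CRB$ the largest eigenvalue is $\varphi=p/(\rho\tr\{\hS\})$, taken on the null space of $\hS$. Put $T(\bG)=\tr\{\bG\}-\lambda_{\max}(\bG)$. Being the minimum of $\tr\{\bG\}-\bv^H\bG\bv$ over unit vectors $\bv$, the function $T$ is monotone and superadditive on positive semidefinite matrices. Since $\sum_k\|\bJ_k\|^4\geq K\tr^2\{\hS\}$ and $\hat\delta^2\leq\tr^2\{\hS\}$,
$$
\rLW\geq\frac{\tr^2\{\hS\}-\tr\{\hS^2\}}{K\tr^2\{\hS\}}\geq\frac{T(\bG)}{K^2\tr\{\hS\}}.
$$
The right side is at most one and depends only on $\hS$. So for both estimators
\begin{equation}\label{eq:phi}
\varphi\leq pK^2/T(\bG).
\end{equation}

\begin{lemma}\label{lem:expand}
Let $p\geq5$ and let $\hC$ be $\CLW$ or $\CRB$. Its risk at $\bS_\epsilon$ is finite, and as $\epsilon\to0$,
$$
E_\epsilon\{\F{\hC-\bC_\epsilon}^2\}=\F{\bC_\epsilon}^2-(2/\epsilon)[E_0\{\varphi\}+o(1)].
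$$
Moreover,
\begin{equation}\label{eq:Ephi}
E_0\{\varphi_{\rm LW}\}>E_0\{\varphi_{\rm RB}\}\geq\frac{p(K+1)s^2}{[s(1+2/K)+p-2]^3}.
\end{equation}
\end{lemma}
\begin{proof}
By interlacing, $T(\bG)$ is at least the smaller eigenvalue of the leading $2\times2$ block of $\bY$. This block is ${\cal W}_2(p-1)$. So by (\ref{eq:wish}) and (\ref{eq:phi}), $\varphi$ has a square integrable bound not involving $\epsilon$. Hence the expected loss is $\F{\bC_\epsilon}^2-(2/\epsilon)E_\epsilon\{\be^H\hC\be\}+O(1)$. By (\ref{eq:w}), $(1-\epsilon y)\varphi\leq\be^H\hC\be\leq\varphi$, and dominated convergence gives the expansion.

The function $1/\min\{\rho,1\}$ is convex, and strictly so on $(0,1)$. With positive probability $\hS$ is close enough to rank one that $\rRB<1$ and $\bG$ is not a multiple of $\bI_K$. On this event $\sum_k\|\bJ_k\|^4$, the sum of squared diagonal entries of $\bG$, is not constant under $\bG\to\bV^H\bG\bV$. Jensen's inequality given $\hS$ then yields the strict inequality in (\ref{eq:Ephi}).

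From (\ref{eq:rho}), $\varphi_{\rm RB}\geq p(K+1)\hat\delta^2/\tr^3\{\hS\}$. For $\bS=\diag\{s_1,\ldots,s_p\}$ the Wishart moments \cite{MK00} give
$$
\delta^2:=E\{\hat\delta^2\}=\Big(1-\frac1{pK}\Big)\sum_is_i^2+\Big(\frac1K-\frac1p\Big)\Big(\sum_is_i\Big)^2\geq s_1^2 .
$$
Differentiating the Gaussian density shows that $\cov\{\hat\delta^2,\hat S_{ii}\}=(s_i^2/K)\,\partial\delta^2/\partial s_i$. These derivatives are nonnegative, so Euler's identity gives $E\{\hat\delta^2\tr\{\hS\}\}\leq\delta^2(\tr\{\bS\}+2s_1/K)$. By Jensen's inequality under the law weighted by $\hat\delta^2$,
$$
E\{\hat\delta^2/\tr^3\{\hS\}\}\geq\delta^2/(\tr\{\bS\}+2s_1/K)^3 .
$$
Taking $\bS=\bS_0$ finishes the proof.
\end{proof}

\begin{remark}
For $p\geq5$ and $2\leq K<p$, the PRIAL of $\CRB$ over $\CLW$ is therefore negative at $\bS_\epsilon$ for all small $\epsilon$. The Rao-Blackwell guarantee does not survive inversion.
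\end{remark}

\begin{theorem}\label{th:dom}
Let $3\leq K\leq p-3$, and let $\hC$ be any estimator that dominates $\CLW$ or dominates $\CRB$. Then
$$
\sup_\bS R(\hC,\bS)\geq\left(1-\frac Kp\right)\left[\frac{4(K-3)}{27}\sqrt{1-\frac K{p-2}}-1\right]_+^2 ,
$$
where $[\cdot]_+$ denotes the positive part. The supremum may be restricted to matrices of rank one plus white noise.
\end{theorem}
\begin{proof}
The dominated estimator is equivariant, so the estimator $\tC$ of Lemma~\ref{lem:equiv} dominates it too. Compare Lemmas~\ref{lem:hidden} and~\ref{lem:expand}, multiply by $\epsilon/2$, and let $\epsilon\to0$. With $s=2K(p-2)/(K+2)\geq1$ we obtain
$$
\kappa\left[1+\sqrt{\frac{p\,R(\tC,\bS_1)}{p-K}}\right]\geq E_0\{\varphi\}\geq\frac{4pK^2(K+1)}{27(p-2)(K+2)^2}\geq\frac{4(K-3)}{27}.
$$
Now rearrange and use $R(\tC,\bS_1)\leq\sup_\bU R(\hC,\bU\bS_1\bU^H)$.
\end{proof}

The mechanism is as follows. When one source carries two thirds of the total power and $K$ is large, LW and RB overestimate the noise precision by a factor of about $4K/27$. An estimator that corrects this must do worse than they do when a small eigenvalue is hidden in the noise. The next result shows that the constant is sharp.

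\begin{theorem}\label{th:attain}
Let $\hC$ be $\CLW$ or $\CRB$. As $K\to\infty$,
$$
\sup_{p>K}\ \sup_\bS R(\hC,\bS)\leq(1+o(1))(4K/27)^2 .
$$
Consequently, if also $K/p\to0$, the maximum risk of $\hC$ and the infimum of the maximum risks of all estimators dominating it are both asymptotic to $(4K/27)^2$.
\end{theorem}
\begin{proof}
The upper bound is proved in Appendix~\ref{app:attain}. Theorem~\ref{th:dom} gives the rest.
\end{proof}

\section{Concluding Discussion}
The two proposals of \cite{WSL} have very different worst-case behaviour. For $L$ below an explicit threshold, the maximum risk of the random matrix estimator cannot be improved at all. For large $K$ and $p/K$, the inverse RB estimator has the same maximum risk as the inverse LW estimator to first order, and this risk grows with the number of tapers. By Theorem~\ref{th:dom}, when $K\geq17$ and $p$ is large enough, no estimator can both be minimax and dominate one of them.

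These conclusions concern Frobenius loss and estimators built from the $K$ transforms at one frequency. We have not treated a data-dependent $L$. It remains open whether cross-validation restricted to the minimax values of $L$ preserves minimaxity.

\appendices
\section{Results Required for the Proof of Theorem~\ref{th:mult}}\label{app:results}
Put $n=K-L$, $q=p-L$, $\alpha=n/K$ and $x=L/K=1-\alpha$, so that $L\alpha=nx$. Let $\bLam=\diag\{\lambda_1,\ldots,\lambda_K\}$ hold the nonzero eigenvalues of $\bW$, in random order. Let $\bX$ be a $K\times L$ standard complex Gaussian matrix, and write $\av{\cdot}$ for the average over $\bX$. Define
$$
\bA=\bX(\bX^H\bLam\bX)^{-1}\bX^H,\qquad\bPi=\bLam^{1/2}\bA\bLam^{1/2},\qquad t=\tr\{\bA\}/n .
$$
The matrix $\bA$ depends on $\bX$ only through its column space, so $\av{\bA}=\bM_L(\bLam)$. By invariance under diagonal unitary matrices this equals $\diag\{m_1,\ldots,m_K\}$, say. Since $\bA\preceq\bLam^{-1}$, we may differentiate under the average. As $\bPi$ is an orthogonal projector of rank $L$, the numbers $\pi_i=\lambda_im_i$ lie in $[0,1]$ and sum to $L$.

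Let $\mu=\av t$ and $\sigma^2=\av{t^2}-\mu^2$. By \cite[eqns.~(8), (45), (55), (56)]{MTS}, $\bM_L(\bW)$ has the eigenvectors of $\bW$, with eigenvalues $m_1,\ldots,m_K$ on the range and $\mu$ on the null space. We accordingly set $\lambda_i=\pi_i=0$ and $m_i=\mu$ for $K<i\leq p$, and define
$$
\psi_i=\mu-m_i,\qquad N=\sum_{i\leq p}m_i^2,\qquad Q=\sum_{i\leq K}m_i\pi_i,\qquad\Gamma=q\mu^2-N-\mu Q .
$$
Note that $\sum_{i\leq K}m_i=n\mu$, $\sum_{i\leq p}m_i=q\mu$ and $\sum_i\psi_i=L\mu$. For $i,j\leq K$ write $g_{ij}=\av{A_{ii}A_{jj}}$ and $\partial_i=\partial/\partial\lambda_i$, and let $\partial_\pi=\sum_{i\leq K}\pi_i\partial_i$.

\begin{lemma}\label{lem:eig}
For $i,j\leq K$,
\begin{gather}
m_i-m_j=-(\lambda_i-\lambda_j)g_{ij},\qquad\partial_im_j=-\av{|A_{ij}|^2},\label{eq:dd}\\
\sum_j\lambda_jg_{ij}=Lm_i,\qquad\psi_i=\frac{\lambda_i}n\sum_jg_{ij}=\av{\Pi_{ii}\,t}.\label{eq:psi}
\end{gather}
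Over $i\leq p$, the $\pi_i$ are ordered like the $\lambda_i$, and the $m_i$ oppositely. Further,
\begin{gather}
Q\leq nx\mu,\qquad N\geq(q-nx)\mu^2,\qquad|\Gamma|\leq\sqrt L\,\mu\sigma/2,\label{eq:bounds}\\
-\mu^2\leq\partial_\pi\mu\leq0,\qquad-2\mu Q\leq\partial_\pi Q\leq\mu Q.\label{eq:euler}
\end{gather}
\end{lemma}
\begin{proof}
A perturbation ${\rm d}\bLam$ changes $\bA$ by $-\bA\,{\rm d}\bLam\,\bA$, which gives $\partial_im_j$. Differentiating $\bM_L(\bU\bLam\bU^H)=\bU\bM_L(\bLam)\bU^H$ at $\bU=\bI_K$ gives
$$
\bOm\av{\bA}-\av{\bA}\bOm=-\av{\bA(\bOm\bLam-\bLam\bOm)\bA}
$$
for skew-Hermitian $\bOm$, and hence for all $\bOm$ by complex linearity. Take $\bOm$ to have a single nonzero entry at $(i,j)$ and read off that entry. This proves (\ref{eq:dd}). The first part of (\ref{eq:psi}) follows from $\tr\{\bPi\}=L$, and the second on summing the first identity of (\ref{eq:dd}) over $j$.

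The orderings follow from $g_{ij}\geq0$, $\psi_i\geq0$ and
\begin{equation}\label{eq:pi}
\pi_i-\pi_j=(\lambda_i-\lambda_j)(m_i-\lambda_jg_{ij}),\qquad m_i-\lambda_jg_{ij}=\av{A_{ii}(1-\Pi_{jj})}\geq0 .
\end{equation}
Chebyshev's sum inequality then gives $Q\leq Ln\mu/K$. Also $\sum_{i\leq K}m_i^2\geq n^2\mu^2/K$, which gives the bound for $N$.

Next, $\Gamma=\sum_{i\leq K}m_i(\psi_i-\mu\pi_i)$. By (\ref{eq:psi}) this is the covariance over $\bX$ of $t$ and $h=\sum_im_i\Pi_{ii}$. Given all but one column of $\bX$, the matrix $\bPi$ is a fixed projector plus a projector of rank one. So $h$ then lies in an interval of length $\mu$. The Efron-Stein inequality \cite{ES81} bounds the variance of $h$ by the sum of the $L$ expected conditional variances, and so by $L\mu^2/4$. The bound on $\Gamma$ follows.

Finally, $m_j$ is homogeneous of degree $-1$, $\partial_im_j\leq0$ and $0\leq\pi_i\leq\mu\lambda_i$. Euler's identity therefore gives $-\mu m_j\leq\partial_\pi m_j\leq0$. Summing over $j\leq K$ bounds $\partial_\pi\mu$. The bounds on $\partial_\pi Q$ follow from $\partial_\pi Q=\sum_j\pi_jm_j^2+2\sum_j\pi_j\partial_\pi m_j$.
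\end{proof}

For a smooth vector function $\chi=(\chi_1,\ldots,\chi_K)$ of $\bLam$, put $[\chi]_{ii}=\partial_i\chi_i$ and $[\chi]_{ij}=(\chi_i-\chi_j)/(\lambda_i-\lambda_j)$ for $i\neq j$. Define
$$
\D\chi=(p-K)\sum_{i\leq K}\chi_i/\lambda_i+\sum_{i,j\leq K}[\chi]_{ij}.
$$

\begin{lemma}\label{lem:D}
With $m\pi$ denoting the componentwise product,
$$
\D\pi=nq\mu,\qquad\D(m\pi)=(n+q)N-q^2\mu^2,\qquad\D\psi=nq(\mu^2+\sigma^2)-\av{\tr\{\bA^2\}}/n .
$$
\end{lemma}
\begin{proof}
All sums here run to $K$, and $p-K=q-n$. By (\ref{eq:dd}) and (\ref{eq:pi}), $[m]_{ij}=-g_{ij}$ and $[\pi]_{ij}=m_i-\lambda_jg_{ij}$, including when $i=j$. So $\sum_j[\pi]_{ij}=nm_i$ and $\D\pi=q\sum_im_i=nq\mu$.

Next $[m\pi]_{ij}=m_i[\pi]_{ij}-g_{ij}\pi_j$. By (\ref{eq:psi}) these terms sum to
$$
n\sum_im_i^2-n\sum_jm_j\psi_j=2n\sum_im_i^2-n^2\mu^2 .
$$
Add $(q-n)\sum_im_i^2$ and substitute $\sum_im_i^2=N-(q-n)\mu^2$.

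For $\psi$, add the three quantities $(q-n)\sum_i\psi_i/\lambda_i=(q-n)n\av{t^2}$, $\sum_{i,j}g_{ij}=n^2\av{t^2}$ and $\sum_i\partial_i\mu=-\av{\tr\{\bA^2\}}/n$.
\end{proof}

Let $\bU=[\bu_1,\ldots,\bu_p]$ hold the eigenvectors of $\bW$, with random phases and a uniformly random basis of the null space. Put $d_i=E_\bS\{\bu_i^H\bC\bu_i|\bLam\}$ for $i\leq p$. The last part of the next lemma is the complex form of the singular Stein-Haff identity, cf.\ \cite{KS08}.

\begin{lemma}\label{lem:stein}
Over $i\leq p$, the $d_i$ are ordered oppositely to the $\lambda_i$. Also $E_\bS\{\av{t^2}\}<\infty$. If $|\chi_i|\leq c\mu$ and $|\partial_i\chi_i|+|\chi_i|/\lambda_i\leq c\av{t^2}$ for a constant $c$, then
$$
E_\bS\Big\{\sum_{i\leq K}\chi_id_i\Big\}=E_\bS\{\D\chi\}.
$$
\end{lemma}
\begin{proof}
With respect to Lebesgue and Haar measure, the joint density of $\bLam$ and $\bU$ is proportional to \cite{RV05}
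$$
\prod_{i\leq K}\lambda_i^{p-K}\prod_{i<j\leq K}(\lambda_i-\lambda_j)^2\,\exp\Big\{-\sum_{i\leq p}\lambda_iv_i\Big\},\qquad v_i=\bu_i^H\bC\bu_i .
$$
Exchange $\bu_i$ and $\bu_j$ in the integral defining $d_i-d_j$. This shows that $d_i-d_j$ is a positively weighted integral of
$$
(v_i-v_j)\big({\rm e}^{-\lambda_iv_i-\lambda_jv_j}-{\rm e}^{-\lambda_iv_j-\lambda_jv_i}\big),
$$
which is nonpositive when $\lambda_i\geq\lambda_j$.

Unconditionally, $nt$ is distributed as $\tr\{(\bPhi\bG\bPhi^H)^{-1}\}$ with $\bPhi$ of size $L\times K$. The matrix $\bPhi\bG\bPhi^H$ is at least $s_p$ times a ${\cal W}_L(p)$ matrix, with equality if $\bS=\bI_p$. Since $p-L\geq2$, (\ref{eq:wish}) gives $E_\bS\{\av{t^2}\}<\infty$.

If $f$ is the marginal density of $\bLam$, then
$$
\partial_i(\chi_if)=\Big[\partial_i\chi_i+(p-K)\frac{\chi_i}{\lambda_i}+2\sum_{j\leq K,\,j\neq i}\frac{\chi_i}{\lambda_i-\lambda_j}-\chi_id_i\Big]f .
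$$
The first two terms are integrable by hypothesis. So are the others, since $n\mu\leq\sum_{j\leq K}1/\lambda_j$, $d_i$ is bounded, and $f$ contains the factors $\lambda_j$ and $\lambda_i-\lambda_j$. Thus, for almost all values of the other variables, $\chi_if$ has limits as $\lambda_i\to0$ and $\lambda_i\to\infty$. Both limits vanish because $\chi_if/\lambda_i$ is integrable. Integrate and sum over $i$.
\end{proof}

\section{Proof of Theorem~\ref{th:mult}}\label{app:mult}
Since $L<K/2$ and $K<p$, we have $L\leq n-1$, $n\geq2$ and $q\geq n+1$. Define
$$
\chi_i=\alpha m_i\pi_i+\beta\pi_i+\frac\alpha2\psi_i,\qquad\beta=\frac{(q-nx/2)\mu-\alpha Q}{L}.
$$
Then $\chi_i=0$ for $i>K$, and $\sum_i\chi_i=q\mu=\sum_{i\leq p}m_i$. Also $\beta\geq0$, by (\ref{eq:bounds}) and $nx(1/2+\alpha)\leq n<q$. It follows from Lemma~\ref{lem:eig} that the ratios
$$
\chi_i/m_i=\alpha\pi_i+\beta\lambda_i+(\alpha/2)(\mu/m_i-1),\qquad i\leq p,
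$$
are ordered like the $\lambda_i$, and hence oppositely to the $d_i$. Chebyshev's sum inequality with weights $m_i$ gives $\sum_i\chi_id_i\leq\sum_{i\leq p}m_id_i$. Equality holds if $\bS=\bI_p$, since then every $d_i=1$.

The hypotheses of Lemma~\ref{lem:stein} hold for $\chi$. Indeed $0\leq\beta\leq q\mu$, $0\leq\partial_i\pi_i\leq m_i\leq\mu$ and $\partial_iQ=m_i^2+2\sum_j\pi_j\partial_im_j$, while $\mu^2$, $\psi_i/\lambda_i$ and $|\partial_im_j|$ are all at most $n^2\av{t^2}$. Therefore
\begin{equation}\label{eq:key}
E_\bS\{\tr\{\bM_L(\bW)\bC\}\}\geq E_\bS\{\D\chi\},\quad\mbox{with equality at }\bS=\bI_p .
\end{equation}

Now use Lemma~\ref{lem:D}, together with $\D(\beta\pi)=\beta\,\D\pi+\partial_\pi\beta$ and $\mu Q=q\mu^2-N-\Gamma$. The terms in $\mu^2$ have total coefficient $q^2(n/L-\alpha-\alpha n/L)=0$. The coefficient of $N$ is $\alpha(n+q+nq/L)=(n/L)(p-L^2/K)$. We obtain
\begin{gather}
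\D\chi=\frac nL\Big[\Big(p-\frac{L^2}K\Big)N+{\cal E}\Big],\label{eq:Dchi}\\
{\cal E}=\alpha q\Gamma+\frac{L\alpha}2\Big(q\sigma^2-\frac{\av{\tr\{\bA^2\}}}{n^2}\Big)+\frac Ln\partial_\pi\beta .\nonumber
\end{gather}
Here $0\leq\av{\tr\{\bA^2\}}/n^2\leq\mu^2+\sigma^2$. By (\ref{eq:bounds}) and (\ref{eq:euler}),
$$
-[q/n+x(\alpha-1/2)]\mu^2\leq(L/n)\,\partial_\pi\beta\leq2\alpha x\mu^2 .
$$

{\it Lower bound.} Completing the square in $\sigma$,
$$
\alpha q\Gamma+\frac{L\alpha}2(q-1)\sigma^2\geq-\frac{\alpha q\sqrt L}{2}\mu\sigma+\frac{L\alpha}2(q-1)\sigma^2\geq-\frac{\alpha q^2\mu^2}{8(q-1)}.
$$
Hence ${\cal E}\geq-c_-\mu^2$, where
$$
c_-=\frac{\alpha q^2}{8(q-1)}+\frac{nx}2+\frac qn+x\Big(\alpha-\frac12\Big).
$$
Recall that $\CL=(pK/L)\bM_L(\bW)$ and $\F{\bM_L(\bW)}^2=N\geq(q-nx)\mu^2$. So (\ref{eq:key}) and (\ref{eq:Dchi}) give
\begin{equation}\label{eq:sharper}
a(\bS)\geq\frac\alpha p\Big[p-\frac{L^2}K-\frac{c_-}{q-nx}\Big].
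\end{equation}
It remains to check that $c_-+nx-q\leq0$. This expression decreases in $q$, so we may take $q=n+1$. The claim is then
$$
\frac{\alpha(n+1)^2}{8n}+\frac32nx+x\Big(\frac12-x\Big)\leq n-\frac1n .
$$
If $n=2$, then $x=1/3$ and the left side is $3/8+1+1/18<3/2$. If $n\geq3$, use $\alpha\leq1$, $nx\leq n(n-1)/(2n-1)\leq n/2-1/4$ and $x(1/2-x)\leq1/16$. The left side is then at most $7n/8-1/16+1/(8n)\leq n-1/n$. Thus $a(\bS)\geq a_-$.

{\it Upper bound.} Let $\bS=\bI_p$. Then $nt$ is distributed as the trace of the inverse of a ${\cal W}_L(p)$ matrix. By (\ref{eq:wish}) and $p\leq2(q-1)$,
$$
E\{\sigma^2\}\leq\var\{t\}=\frac{p\,[E\{\mu\}]^2}{L(q^2-1)}\leq\frac{2E\{\mu^2\}}{Lq}.
$$
With (\ref{eq:bounds}) and the Cauchy-Schwarz inequality this gives $E\{{\cal E}\}\leq c_+E\{\mu^2\}$, where $c_+=\alpha(\sqrt{q/2}+1+2x)$. Since $q\geq3$ and $x<1/2$,
$$
c_++nx=\alpha(\sqrt{q/2}+1+x)+x(n+\alpha)\leq\alpha q+xq=q .
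$$
So $E\{{\cal E}\}\leq E\{N\}$. Equality in (\ref{eq:key}) now gives $a(\bI_p)\leq a_+$.\hfill$\qed$

\section{Proof of Theorem~\ref{th:attain}}\label{app:attain}
Take any sequence of $p>K$ and $\bS$, with $K\to\infty$. By unitary and scale equivariance we may assume that $\bS$ is diagonal and $\tr\{\bS\}=1$. Let $j=\lfloor\sqrt K\rfloor$ and $\tau=\sum_{i>j}s_i$. Then
$$
\tr\{\bS^2\}\leq(1-\tau)^2+1/j,\qquad\F{\bC}^2\geq(p-j)^3/\tau^2 .
$$
Put $\xi=\tau\varphi/(pK)$. Since $\F{\hC}^2\leq p\varphi^2$,
$$
R(\hC,\bS)^{1/2}\leq1+K\,[p/(p-j)]^{3/2}\,[E\{\xi^2\}]^{1/2}.
$$
It therefore suffices to prove that $\limsup E\{\xi^2\}\leq(4/27)^2$.

We have $E\{\F{\hS-\bS}^2\}=1/K$, $\var\{\tr\{\hS\}\}\leq1/K$, $E\{\|\bJ_k\|^4\}=1+\tr\{\bS^2\}$ and $E\{\|\bJ_k\|^8\}\leq24$. So $\tr\{\hS\}$, $K\hat\delta^2\rLW$ and $K\hat\delta^2\rRB$ all tend to one in probability, and $\hat\delta^2\leq\tr\{\bS^2\}+o_P(1)$. Consequently, for either shrinkage parameter $\hat\rho$,
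$$
\xi=\frac{\tau}{\tr\{\hS\}}\max\Big\{\frac1{K\hat\rho},\frac1K\Big\}\leq\tau(1-\tau)^2+o_P(1)\leq\frac4{27}+o_P(1).
$$

For uniform integrability write $\bG=\sum_is_i\bz_i\bz_i^H$, with independent standard complex Gaussian $K$-vectors $\bz_i$. Grouping the terms in pairs and using superadditivity gives $T(\bG)\geq\sum_is_{2i}\zeta_i$, where each $\zeta_i$ is the smaller eigenvalue of a ${\cal W}_2(K)$ matrix. Also $\sum_is_{2i}\geq(1-s_1)/2\geq\tau/2$. By (\ref{eq:phi}), $\xi\leq K\tau/T(\bG)$, so convexity gives $E\{\xi^4\}\leq16K^4E\{\zeta_1^{-4}\}$. This is bounded as $K\to\infty$, because $1/\zeta_1$ is at most the sum of the reciprocals of two gamma variables with shape $K-1$.\hfill$\qed$

\end{document}
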